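# On Least Favorable Priors under a Power Constraint and Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much the worst-case minimum mean square error (MMSE) under a power constraint can depend on the distribution of the additive noise. The noise is independent of the input, with zero mean and unit power, and the input has power at most $\alpha$. White Gaussian noise gives the largest value, $\alpha/(1+\alpha)$. The first part of the paper shows that the infimum over all noise distributions in all dimensions is the linear interpolation of this function between the integers. The resulting gap is of order $\alpha^{-3}$ for large $\alpha$ bounded away from the integers.**

**The second part constructs priors that act as fractional convolution powers of an arbitrary distribution, and uses them to bound the gap for $\alpha\ge1$. For scalar noise the gap is at most $Ce^{-c\alpha}$ with absolute constants, and the exponential order cannot be improved. In dimension $n$ it is at most $C\alpha e^{-c\sqrt{\alpha/n}}$ uniformly in the noise, and it is exponentially small for each fixed noise. For $\alpha$ bounded away from the integers, the largest gap in dimension $n$ is $o(\alpha^{-3})$ if and only if $\alpha/n\to\infty$.**

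## I. Introduction

Let an input $X\in\mathbb R^n$ be observed through $Y=X+Z$, where the noise $Z\sim F$ is independent of $X$. The *minimum mean square error* (MMSE) and its worst case under a power constraint are

$$\mathrm{mmse}(X|Y)\triangleq\mathbb E\|X-\mathbb E[X|Y]\|^2,\qquad M(F,\alpha)\triangleq\sup_{\mathbb E\|X\|^2\le\alpha}\mathrm{mmse}(X|Y). \tag{1}$$

A maximizer is called a *least favorable prior*. We take $F$ in the set $\mathcal Z_n$ of distributions on $\mathbb R^n$ with $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=1$, so that $\alpha$ is the signal-to-noise ratio (SNR).

Dytso, Bustin, Poor and Shamai [1] study least favorable priors for general channels under moment constraints. For Gaussian noise they show that the quadratic constraint, whose solution is Gaussian, separates bounded from unbounded supports [1, Prop. 7]. They also note that part of their argument does not use Gaussianity. We ask what remains of the quadratic case when the noise is arbitrary: *how much can $M(F,\alpha)$ depend on $F$?*

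The linear estimator $\frac{\alpha}{1+\alpha}Y$ shows that $M(F,\alpha)\le\frac\alpha{1+\alpha}$, with equality for white Gaussian noise. The question therefore concerns the gaps

$$\Delta(F,\alpha)\triangleq\frac{\alpha}{1+\alpha}-M(F,\alpha),\qquad \Delta_n(\alpha)\triangleq\sup_{F\in\mathcal Z_n}\Delta(F,\alpha). \tag{2}$$

These gaps have two interpretations. In estimation, $\Delta(F,\alpha)$ is what nonlinear processing and full knowledge of the noise can gain against a least favorable prior. In communication, since $\mathrm{mmse}(X|Y)=\mathrm{mmse}(Z|Y)$, it is the amount by which a power-limited jammer $X$ falls short of forcing the Gaussian distortion on a source $Z$.

### A. Past Work

Much of the work on least favorable priors, including recent bounds on their support size [2], assumes Gaussian noise. For general scalar noise, Akyol, Viswanatha and Rose [3] show that the optimal estimator at SNR $\alpha$ is linear exactly when the characteristic functions satisfy the *matching condition* $\hat P_X=\hat F^{\alpha}$. They observe that it can be met when $\alpha$ is an integer or $F$ is infinitely divisible, and that a Gaussian input meets it asymptotically as $\alpha\to\infty$.

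For other pairs $(F,\alpha)$, the function $\hat F^\alpha$ need not be a characteristic function. Akyol, Rose and Başar [4, Sec. VII] describe the maximization of the MMSE in this case as open and propose a numerical approximation. We know of no earlier study of $\Delta_n(\alpha)$.

A Gaussian input gives only polynomial accuracy in general. For bounded scalar noise, the low-SNR expansion in [5], applied to the estimation of $Z$, leaves a gap of $(\mathbb EZ^3)^2/(2\alpha^2)+O(\alpha^{-3})$. In contrast, our scalar bound is exponential and covers discrete, singular and heavy-tailed noise with the same constants.

We use the concavity of the MMSE [6] and borrow three ideas. The example in Theorem 1 is modeled on list decoding for arbitrarily varying channels [7]. The weights in Theorem 2 are those of inverse binomial sampling [8]. Lemma 3 is a variational form of the outlier removal theorem of Dunagan and Vempala [9].

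### B. Outline and Paper Contributions

1) In Section II we reduce the problem to an approximate matching condition. Theorem 1 computes $\sup_n\Delta_n(\alpha)$ exactly.
2) In Section III, Theorem 2 constructs approximate fractional convolution powers.
3) In Section IV we bound the gap in a given dimension, for $\alpha\ge1$:
   - In Section IV-A, Proposition 1 gives a lower bound;
   - In Section IV-B, Theorem 3 gives exponential bounds for scalar noise, and Corollary 1 describes the least favorable priors;
   - In Section IV-C, Theorem 4 treats vector noise at high SNR; and
   - In Section IV-D, Theorem 5 places the transition between the two regimes at $\alpha\asymp n$.
4) Section V states what is left open.

### C. Notation

- The symbols $c,C$ denote positive absolute constants that may change from line to line. They never depend on $F$, $n$ or $\alpha$;
- Products and powers of measures are convolutions, and $\delta_b$ is the unit mass at $b$; and
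- We write $\hat P$ for the characteristic function of $P$, $e_i$ for the standard basis vectors, and $x_+=\max(x,0)$.

## II. The Worst-Case MMSE

### A. The Residual

**Definition 1.** *For independent square-integrable $X$ and $Z\sim F$, and $t\ge0$, let*

$$R_t(X,Z)\triangleq\mathbb E\big\|\mathbb E[X-tZ\,|\,X+Z]\big\|^2,\qquad r(F,t)\triangleq\inf_X R_t(X,Z).$$

The residual $R_t$ is unchanged by $(X,Z)\mapsto(X+ta,Z+a)$ and by orthogonal maps. We may therefore translate or reflect $F$ when bounding $r(F,t)$.

**Lemma 1.** *Let $F\in\mathcal Z_n$.*

1) *The function $M(F,\cdot)$ is concave and nondecreasing.*
2) *If $\mathbb E\|X\|^2=p$ and $R=R_t(X,Z)$, then*
$$\mathrm{mmse}(X|Y)=\frac{p+t^2-R}{(1+t)^2}. \tag{3}$$
*If also $R\le1$, then $|p-t|\le2\sqrt{(1+t)R}$.*
3) *For $\alpha\ge1$,*
$$\frac{r(F,\alpha)}{(1+\alpha)^2}\le\Delta(F,\alpha)\le4\sqrt{r(F,\alpha)}. \tag{4}$$

*Proof:* Part 1) follows from the concavity of the MMSE in $P_X$ [6].

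Since $X-\frac t{1+t}Y=\frac{X-tZ}{1+t}$, the Pythagorean theorem gives (3). Moreover, $p-t=\mathbb E[(X-tZ)\cdot Y]$, so the Cauchy–Schwarz inequality gives $|p-t|^2\le R(1+t+|p-t|)$. Hence $|p-t|\le R+\sqrt{(1+t)R}$, which proves part 2).

The lower bound in (4) is (3) with $t=\alpha\ge p$. For the upper bound we may assume $r(F,\alpha)<1$. Take any $X$ with $R=R_\alpha(X,Z)\le1$. Then

$$M(F,\alpha)\overset{a)}{\ge}\mathrm{mmse}(X|Y)-\frac{|p-\alpha|}{\alpha}\overset{b)}{\ge}\frac\alpha{1+\alpha}-4\sqrt R,$$

where a) is immediate for $p\le\alpha$, and for $p>\alpha$ uses $M(F,\alpha)\ge\frac\alpha pM(F,p)$ and $M\le1$; and b) uses part 2). ∎

### B. The Dimension-Free Gap

Let $\ell$ be the piecewise linear function with $\ell(k)=k/(k+1)$ at the integers $k\ge0$.

**Theorem 1.** (Exact Dimension-Free Gap.) *Let $\alpha=k+\theta$, where $k\ge0$ is an integer and $0\le\theta<1$. Then*

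$$\sup_n\Delta_n(\alpha)=\lim_{n\to\infty}\Delta_n(\alpha)=\frac{\alpha}{1+\alpha}-\ell(\alpha)=\frac{\theta(1-\theta)}{(k+1)(k+2)(\alpha+1)}. \tag{5}$$

*For $\alpha\le1$ this value is attained by scalar noise uniform on $\{\pm1\}$.*

*Proof:* If $X\sim F^k$, exchangeability gives $\mathbb E[Z|Y]=Y/(k+1)$. Thus $R_k=0$ and $M(F,k)=\ell(k)$. By concavity, $M(F,\alpha)\ge\ell(\alpha)$ for every $F$.

For the converse, let $Z=\pm e_I$ be uniform on the $2n$ signed basis vectors, and fix $0<\delta<1/2$. Estimate $Z$ by the average of $\mathrm{sign}(Y_i)e_i$ over the list $\{i:|Y_i|\ge1-\delta\}$, or by $0$ if the list is empty. Put

$$j=\#\{i:|X_i|\ge1-\delta\}\le\|X\|^2/(1-\delta)^2.$$

If $|X_I|\le\delta$, the list has $j+1$ elements and contains $I$ with the correct sign, so the squared error is $\ell(j)$. Otherwise the squared error is at most $4$, and this case has probability at most $\alpha/(n\delta^2)$. By Jensen's inequality,

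$$M(F,\alpha)\le\ell\Big(\frac{\alpha}{(1-\delta)^2}\Big)+\frac{4\alpha}{n\delta^2}.$$

Letting $n\to\infty$ and then $\delta\to0$ proves (5).

Finally, for $Z=\pm1$ the estimator $\mathrm{sign}(Y)(|Y|-1)_+$ has risk $\frac12\min(x^2,4)$ at $X=x$. Hence $M(F,\alpha)\le\alpha/2$, which equals $\ell(\alpha)$ for $\alpha\le1$. ∎

## III. Approximate Fractional Convolution Powers

To improve on Theorem 1 we need a probability measure that can replace $F^\alpha$. The idea is as follows. Write $\alpha=k+\tau$ with $k$ an integer, and let $c_j=\tau(\tau+1)\cdots(\tau+j-1)/j!$, with $c_0=1$. For a measure $0\le U\le F$, the formal series

$$F^\alpha(F-U)^{-\tau}=\sum_{j\ge0}c_jU^jF^{k-j}$$

has nonnegative terms up to $j=k$. We let $F-U$ run through the exponential tilts of a part of $F$, and average over the tilt to remove the unwanted factor. The next theorem bounds the error of this procedure.

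**Theorem 2.** (Approximate Matching.) *Let $\alpha\ge500$, and write $\alpha=k+\tau$ with $k$ an integer and $\frac\alpha{200}\le\tau<\frac\alpha{200}+1$. Let $Z\sim F$, not necessarily centered, satisfy $\mathbb E\|Z\|^2\le21$. Suppose that*

1) *$\phi:\mathbb R^n\times\mathbb R^n\to[0,1]$ is measurable, and $s\mapsto\phi(s,z)$ is $\|z\|$-Lipschitz; and*
2) *$\rho$ is a locally Lipschitz probability density on $\mathbb R^n$, and $m(s)\triangleq\mathbb E\phi(s,Z)\ge\frac1{60}$ wherever $\rho(s)>0$.*

*Let $S\sim\rho$ be independent of $Z$, and put $w=\rho\,m^\tau$ and $h(s,z)=\nabla_s\phi(s,z)-z\phi(s,z)$. Then for every $b\in\mathbb R^n$,*

$$r(F,\alpha)\le C\Big(\mathbb E\|b-\nabla\log w(S)\|^2+\alpha^2\,\mathbb E\|h(S,Z)\|^2+\alpha^2e^{-\alpha/250}\Big). \tag{6}$$

*Proof:* We may assume that the first expectation is finite. Since $w\le\rho$, both $w$ and $\nabla w$ are then integrable.

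Define the nonnegative measures

$$U_s(\mathrm dz)=(1-\phi(s,z))F(\mathrm dz),\qquad T_s=\sum_{j=0}^kc_jU_s^jF^{k-j},\qquad\mu=\delta_b\int w(s)T_s\,\mathrm ds.$$

Given $S=s$, let $J$ be negative binomial, with probabilities $c_j(1-m(s))^jm(s)^\tau$. On the event $\{J\le k\}$, let $X$ be the sum of $b$, of $J$ draws from the normalization of $U_S$, and of $k-J$ draws from $F$. The draws are conditionally independent, and all of these variables are independent of $Z$. The law of $X$ given $J\le k$ is $\mu/\mathbb P[J\le k]$, and this is our prior. It is dominated by a multiple of $\delta_bF^k$, so it has a finite second moment.

With $x=1+\frac1{120}$ we have $1-(1-m)x\ge m/2$, and hence $\mathbb Ex^J\le2^\tau$. Therefore

$$\mathbb P[J\ge k]\le2^\tau x^{-k}\le3e^{-\alpha/250}<\tfrac12. \tag{7}$$

Next we compute the residual. For a measure $\nu$, put $D\nu(\mathrm dx)=x\,\nu(\mathrm dx)$ and

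$$\mathcal L\nu=F\,D\nu-\alpha\,\nu\,DF.$$

If $\nu$ is the law of the input, then $\int g\,\mathrm d\mathcal L\nu=\mathbb E[(X-\alpha Z)g(Y)]$ for bounded measurable $g$. The operator $D$ obeys the product rule for convolution, so

$$\mathcal L(U_s^jF^{k-j})=jU_s^{j-1}F^{k-j+1}DU_s-(\tau+j)U_s^jF^{k-j}DF.$$

Let $\tilde T_s=\sum_{j<k}(\tau+j)c_jU_s^jF^{k-j}$. The relation $(j+1)c_{j+1}=(\tau+j)c_j$ gives

$$\mathcal LT_s=\tilde T_s(DU_s-DF)-\alpha c_kU_s^kDF,\qquad\nabla_s(T_sF)=\tilde T_s\nabla_sU_s.$$

Moreover, $DU_s-DF-\nabla_sU_s$ is the measure $\Lambda_s(\mathrm dz)=h(s,z)F(\mathrm dz)$. Thus, for almost every $s$,

$$\mathcal LT_s=\nabla_s(T_sF)+\tilde T_s\Lambda_s-\alpha c_kU_s^kDF. \tag{8}$$

Also, $\mathcal L(\delta_bT_s)=\delta_b(\mathcal LT_s+b\,T_sF)$.

Multiply by $w(s)$, integrate, and integrate the first term of (8) by parts. This is permitted because $s\mapsto\int g\,\mathrm d(T_sF)$ is bounded and Lipschitz for bounded $g$. We obtain

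$$\mathbb E[(X-\alpha Z)g(Y)\,|\,J\le k]=\mathbb E[Wg(Y)\,|\,J\le k],$$

where

$$W=b-\nabla\log w(S)+(\tau+J)1_{\{J<k\}}h(S,Z)-\alpha Z1_{\{J=k\}}.$$

By Jensen's inequality, the residual of our prior is at most $\mathbb E[\|W\|^2\,|\,J\le k]$. Since $\tau+J\le\alpha$ on this event, (7) gives (6). ∎

## IV. Optimization over the Noise Distribution

### A. A Lower Bound: Simplex Noise

**Proposition 1.** *Let $1\le d\le n$, and let $F\in\mathcal Z_n$ be uniform on the vertices of a regular $d$-dimensional simplex. Then for $\alpha\ge1$,*

$$\Delta(F,\alpha)\ge\frac{\sin^2(\pi\alpha)}{256\,d\,(1+\alpha)^2}\,e^{-4\alpha/d}. \tag{9}$$

*Proof:* By Jensen's inequality, projecting $X$ onto the span of the simplex does not increase the residual. After scaling by $\sqrt{d/(d+1)}$ and translating, we may assume that $Z$ is uniform on $\{e_1,\dots,e_{d+1}\}\subset\mathbb R^{d+1}$ and that $\sum_iX_i=\alpha$. Each $Z_i$ is Bernoulli with mean $p=1/(d+1)$. Put $\lambda=\alpha/d$.

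We construct a function $G$ on $\mathbb R\setminus\mathbb Z$ such that

$$(1-p)xG(x)+p(x-\alpha)G(x+1)\ge1,\qquad|G(x)\sin\pi x|\le B\triangleq16e^{2\lambda}. \tag{10}$$

For $x>-1$, define $G$ by the terminating recursion

$$(1-p)xG(x)=1+p(\alpha-x)_+G(x+1),$$

and for $x<-1$ put $G(x)=G(x+1)$. There are three cases.

- For $x>0$, iteration gives $0<(1-p)xG(x)\le\sum_j\lambda^j/j!=e^\lambda$, and (10) follows.
- For $-1<x<0$, the recursion gives $G(x)\le-1$ and
$$(1-p)|xG(x)|\le1+\frac{(\alpha+1)e^\lambda}{d(1+x)}\le\frac{2e^{2\lambda}}{1+x}.$$
Since $|\sin\pi x|\le4|x|(1+x)$, (10) holds.
- For $x<-1$, the first expression in (10) is $(x-p\alpha)G(x)\ge1$, and the second bound follows by periodicity.

Let $g(y)=G(y)\sin^2\pi y$, with $g=0$ on $\mathbb Z$. Since $\sin^2\pi Y_i=\sin^2\pi X_i$, the bounds in (10) give

$$\mathbb E\sin^2\pi X_i\le\mathbb E[(X_i-\alpha Z_i)g(Y_i)]\le B\sqrt{R_\alpha(X_i,Z_i)\,\mathbb E\sin^2\pi X_i}.$$

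Consequently,

$$R_\alpha(X,Z)\overset{a)}{\ge}\sum_iR_\alpha(X_i,Z_i)\ge\frac1{B^2}\sum_i\mathbb E\sin^2\pi X_i\overset{b)}{\ge}\frac{\sin^2\pi\alpha}{B^2(d+1)},$$

where a) is Jensen's inequality; and b) uses $|\sin\pi\alpha|\le\sum_i|\sin\pi X_i|$. Undoing the scaling multiplies the residual by $(d+1)/d$. Now apply (4). ∎

### B. Scalar Noise

**Theorem 3.** (Uniform Exponential Bound.) *For every $\alpha\ge1$,*

$$\tfrac1{256}\sin^2(\pi\alpha)\,e^{-6\alpha}\le\Delta_1(\alpha)\le Ce^{-c\alpha}. \tag{11}$$

*Proof:* The lower bound follows from (9) with $d=1$. For the upper bound we may assume $\alpha\ge500$. By (4), it suffices to prove $r(F,\alpha)\le Ce^{-c\alpha}$ for all $F\in\mathcal Z_1$.

The quantiles of $F$ of orders $\frac1{20},\dots,\frac{19}{20}$ divide the line into twenty consecutive closed intervals, possibly degenerate. Splitting atoms if necessary, $F$ is a sum of twenty measures of mass $\frac1{20}$, one on each interval. By Chebyshev's inequality the quantiles lie in $[-\sqrt{20},\sqrt{20}]$, so the shortest interval has length $\eta<\frac12$.

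At least ten intervals lie on one side of the shortest one. After a translation and possibly a reflection, we therefore have $\mathbb EZ^2\le21$ and

$$G_0+G_1\le F,$$

where $G_0$ is carried by $[0,\eta]$, $G_1$ is carried by $[10\eta,\infty)$, and each has mass $\frac1{20}$.

If $\eta=0$, apply Theorem 2 with $\phi(s,z)=1_{\{z=0\}}$, $b=0$, and a Gaussian density $\rho$. Then $h=0$, and the first term of (6) tends to zero as the variance of $\rho$ grows.

Now let $\eta>0$. Let $\omega=\mathrm d(G_0+G_1)/\mathrm dF$, chosen to vanish for $z<0$, and put

$$\phi(s,z)=\omega(z)e^{z\min(s,0)},\qquad H(u)=20e^{2\eta u}m(-u)\quad(u\ge0).$$

Then $h(s,z)=0$ for $s<0$. With $\delta=10^{-3}$ we have

$$\begin{aligned}
H(u)&\ge2-20\delta\,\mathbb E|Z|\ge1.9, && 0\le u\le\delta,\\
H(u)&\le e^{2\eta u}+e^{-8\eta u}\le1.7, && 0.1\le\eta u\le0.2,\\
H(u)&\ge e^{\eta u}\ge1.9, && \eta u\ge1.
\end{aligned} \tag{12}$$

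The middle bound is checked at the two endpoints and follows in between by convexity.

Let $\chi$ equal $1$ on $[\delta,1/\eta]$, vanish outside $[0,1/\eta+\delta]$, and be linear on the two remaining intervals. Choose

$$\rho(-u)\propto\chi(u)^2H(u)^{-\tau},\qquad b=2\tau\eta.$$

On the support of $\rho$ we have $m\ge\frac1{20}e^{-1-\delta}>\frac1{60}$. Also $w(s)\propto\chi(-s)^2e^{bs}$, so

$$\mathbb E\big(b-(\log w)'(S)\big)^2=\frac{4\int(\chi')^2H^{-\tau}\,\mathrm du}{\int\chi^2H^{-\tau}\,\mathrm du}\le\frac{(8/\delta)\,1.9^{-\tau}}{0.2\cdot1.7^{-\tau}}.$$

Here we used (12), whose middle range has length at least $0.2$ and lies where $\chi=1$. Since $\tau\ge\alpha/200$, Theorem 2 gives the claim. ∎

Least favorable priors exist in (1), by upper semicontinuity of the MMSE and weak compactness [1], [6]. Theorem 3 shows that all of them nearly satisfy the matching condition.

**Corollary 1.** *There is an absolute constant $t_0>0$ such that, for every $F\in\mathcal Z_1$, every $\alpha\ge1$ and every least favorable prior $P_X$,*

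$$\mathbb E\Big(\mathbb E[X|Y]-\frac{\alpha}{1+\alpha}Y\Big)^2\le Ce^{-c\alpha},\qquad\sup_{|t|\le t_0}\big|\hat P_X(t)-\hat F(t)^\alpha\big|\le Ce^{-c\alpha},$$

*where the power is the principal one.*

*Proof:* Put $R=R_\alpha(X,Z)$. The first quantity equals $R/(1+\alpha)^2$, which is at most $\Delta(F,\alpha)$ by (3). Next,

$$|\hat F\hat P_X'-\alpha\hat F'\hat P_X|=|\mathbb E[(X-\alpha Z)e^{itY}]|\le\sqrt R.$$

For $|t|\le t_0\le1$ we have $\mathrm{Re}\,\hat F(t)\ge1-t_0^2/2$, so

$$|(\hat P_X\hat F^{-\alpha})'|\le\sqrt R\,(1-t_0^2/2)^{-\alpha-1}.$$

By Theorem 3 this is at most $Ce^{-c\alpha}$ if $t_0$ is small enough. Integrate from $0$ and use $|\hat F|\le1$. ∎

### C. Vector Noise: High SNR

The preceding proof uses the order of the real line. In higher dimensions we instead select a part of $F$ that has no outliers in any direction.

**Definition 2.** *Let $\epsilon>0$ and $\beta\ge1$. An $(\epsilon,\beta)$-core of $F\in\mathcal Z_n$ is a measurable function $0\le\omega\le1_{\{\|z\|\le2\}}$ with $\mathbb E\omega(Z)\ge\frac12$ and the following property. If $V$ is the centered version of a vector with law proportional to $\omega(z)F(\mathrm dz)$, and $\Sigma=\mathbb E[VV^T]$, then*

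$$V^T(\Sigma+\epsilon I)^{-1}V\le\beta\quad\text{almost surely.}$$

**Lemma 2.** *If $F$ has an $(\epsilon,\beta)$-core and $\alpha\ge500$, then*

$$r(F,\alpha)\le C\big(\alpha n\epsilon+\alpha^2e^{-c\alpha/\beta}\big).$$

*Proof:* Let $\tau$ be as in Theorem 2. The choice $X=0$ gives $r\le\alpha^2$, so we may assume $\beta\le\tau$. Translate $F$ and $\omega$ so that the selected part has mean zero. Then $\mathbb E\|Z\|^2\le5$ and $\|V\|\le4$.

Let $\psi(x)=\exp(\max(-1,\min(x,1)))$, and put

$$\phi(s,z)=e^{-1}\omega(z)\psi(s\cdot z).$$

This function satisfies condition 1) of Theorem 2. Moreover, $m\ge e^{-2}/2>\frac1{60}$ and

$$\|h(s,z)\|\le4\,\omega(z)1_{\{|s\cdot z|\ge1\}}. \tag{13}$$

To choose $\rho$, define $g$ by $g''=\psi$ and $g(0)=g'(0)=1$, so that $g=\psi=\exp$ on $[-1,1]$. The function $N(s)=\mathbb Eg(s\cdot V)$ satisfies

$$N\ge1,\qquad e^{-1}\Sigma\preceq\nabla^2N\preceq e\Sigma.$$

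Taylor's formula along a line then gives $(u\cdot\nabla N)^2\le2e(N-1)\,u^T\Sigma u$ for every $u$. Let $\Xi$ be a primitive of $1/\min(x,1.01)$. Along every line with direction $u$, the second derivative of $\Xi(N)$ is almost everywhere at least

$$\Big(\frac1{1.01e}-0.02e\Big)u^T\Sigma u\ge\tfrac14u^T\Sigma u.$$

Take

$$\rho(s)\propto\exp\big(b\cdot s-\tau\,\Xi(N(s))-\tau\epsilon\|s\|^2/8\big).$$

The integral of the right side is smooth in $b$ and tends to infinity with $\|b\|$. Choose $b$ to minimize it, so that $\mathbb ES=0$.

By the Brascamp–Lieb inequality [10], a density of the form $e^{-s^TQs/2}$ times a log-concave function, with $Q\succ0$, has covariance at most $Q^{-1}$. This applies to $\rho$ and to all its exponential tilts, with $Q=\frac\tau4(\Sigma+\epsilon I)$. Hence, for $\xi=S\cdot V$ with $S$ and $V$ independent,

$$\mathbb E\|\tau\epsilon S/4\|^2\le\tau\epsilon n/4,\qquad\mathbb Ee^{t\xi}\le e^{2\beta t^2/\tau}\quad(t\in\mathbb R). \tag{14}$$

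For almost every $s$,

$$b-\nabla\log w(s)=\frac{\tau\epsilon s}4+\tau\left(\frac{\mathbb E[Vg'(s\cdot V)]}{\min(N(s),1.01)}-\frac{\mathbb E[V\psi'(s\cdot V)]}{\mathbb E\psi(s\cdot V)}\right). \tag{15}$$

Put $\zeta(s)=\mathbb E[(1+(s\cdot V)^2)1_{\{|s\cdot V|>0.1\}}]$. We have

$$|g(x)-\psi(x)|+|g'(x)-\psi'(x)|\le C(1+x^2)1_{\{|x|\ge1\}}$$

and

$$N(s)-1=\mathbb E[g(s\cdot V)-1-s\cdot V]\le0.006+C\zeta(s).$$

Thus the two numerators in (15) differ by at most $C\zeta(s)$, and so do the two denominators. The denominators are at least $1/e$, and the second numerator has norm at most $4e$. The bracket therefore has norm at most $C\zeta(s)$.

Finally, (14) and $\beta\le\tau$ give

$$\mathbb E\zeta(S)^2\le\mathbb E\big[(1+\xi^2)^21_{\{|\xi|>0.1\}}\big]\le Ce^{-c\tau/\beta}.$$

By (13), the same bound holds for $\mathbb E\|h(S,Z)\|^2$. Substituting into (6) proves the lemma. ∎

**Lemma 3.** *For $0<\epsilon\le1$, every $F\in\mathcal Z_n$ has an $(\epsilon,\beta)$-core with $\beta=20(n+1)\log(1+2/\epsilon)$.*

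*Proof:* Write $\bar z=(1,z)$ and $A_\omega=\epsilon I+\mathbb E[\omega(Z)\bar Z\bar Z^T]$. Maximize

$$\tfrac\beta5\,\mathbb E\omega(Z)-\log\det A_\omega$$

over $0\le\omega\le1_{\{\|z\|\le2\}}$. A maximizer exists by weak-$*$ compactness in $L^\infty(F)$.

The eigenvalues of $A_\omega$ lie in $[\epsilon,\epsilon+2]$, so $\log\det A_\omega$ varies by at most $\beta/20$. Comparison with the indicator of $\{\|z\|\le2\}$ gives $\mathbb E\omega(Z)\ge\frac34-\frac14=\frac12$.

Decreasing $\omega$ on a measurable set cannot increase the objective. Differentiation therefore gives

$$\bar z^TA_\omega^{-1}\bar z\le\beta/5\quad\text{for $F$-almost every $z$ with $\omega(z)>0$.}$$

Let $a$ be the mean of the selected part, so that $\|a\|\le2$. For $s\in\mathbb R^n$ put $\bar s=(-s\cdot a,s)$. By the Cauchy–Schwarz inequality,

$$(s\cdot(z-a))^2\le\tfrac\beta5\,\bar s^TA_\omega\bar s\le\tfrac\beta5\big(5\epsilon\|s\|^2+s^T\Sigma s\big)\le\beta\,s^T(\Sigma+\epsilon I)s.$$

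Since $s$ is arbitrary, this is the required bound. ∎

**Theorem 4.** (Vector Noise.) *Let $\alpha\ge1$ and $n\ge1$.*

1) *Uniformly in the noise, $\Delta_n(\alpha)\le C\alpha\,e^{-c\sqrt{\alpha/n}}$.*
2) *For $F\in\mathcal Z_n$, let $\lambda$ be the smallest nonzero eigenvalue of $\mathrm{Cov}(Z\,|\,\|Z\|\le2)$, with $\lambda=1$ if this matrix is zero. Then $\Delta(F,\alpha)\le C\alpha\,e^{-c\lambda\alpha}$.*

*Proof:* Since $\Delta\le1$ and $\lambda\le4$, we may assume $\alpha\ge500$, and in part 1) also $\alpha\ge n$.

For part 1), take $\epsilon=e^{-\sqrt{\alpha/n}}$ in Lemma 3, so that $\beta\le C\sqrt{\alpha n}$. Then apply Lemma 2 and (4).

For part 2), the indicator of $\{\|z\|\le2\}$ is an $(\epsilon,16/\lambda)$-core for every $\epsilon>0$. Let $\epsilon\to0$ in Lemma 2 and apply (4). ∎

The $n$-dimensional simplex has $\lambda=1/n$. By Proposition 1, the exponent $\lambda\alpha$ in part 2) is therefore optimal up to a constant factor.

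### D. Vector Noise: The Transition

Theorem 4 improves on the order $\alpha^{-3}$ once $\alpha/n$ exceeds a multiple of $\log^2\alpha$. A different prior, obtained by perturbing $F^k$, removes the logarithm.

**Theorem 5.** (Transition at $\alpha\asymp n$.) *For all $\alpha\ge1$ and $n\ge1$,*

$$c\,\sin^2(\pi\alpha)\,e^{-4\alpha/n}\le\alpha^3\Delta_n(\alpha)\le C\,(n/\alpha)^{1/3}. \tag{16}$$

*In particular, along any sequence of pairs $(n,\alpha)$ with $\alpha\ge1$ bounded away from the integers, $\alpha^3\Delta_n(\alpha)\to0$ if and only if $\alpha/n\to\infty$.*

*Proof:* The lower bound is (9) with $d=\min(n,\lceil\alpha\rceil)$.

For the upper bound, let $k=\lfloor\alpha\rfloor$ and $\sigma=(n/k)^{1/3}$. By Theorem 1, we may assume that $\sigma$ is below a small absolute constant, and in particular that $\sigma\le\frac1{18}$.

Let $\omega$ be the indicator of $\{\|z\|^2\le1/\sigma\}$, and let $\kappa=\mathbb E\omega(Z)\ge1-\sigma$. Translate $F$ and $\omega$ so that $\mathbb E[Z\omega(Z)]=0$. The translation has norm at most $\sqrt\sigma/\kappa\le1$, so now $\mathbb E\|Z\|^2\le2$.

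Let $Z_1,\dots,Z_{k+1}$ be independent with law $F$ under $\mathbb E_0$, and put

$$v_i=Z_i\,\omega(Z_i),\qquad f_i=1-\frac{\omega(Z_i)}\kappa,\qquad\Sigma=\mathbb E_0[v_1v_1^T],\qquad A=\frac1\kappa\Big(\Sigma+\frac\sigma nI\Big)^{-1}.$$

The variables $v_i$ and $f_i$ are centered, and

$$-\tfrac13\le f_i\le1,\qquad\mathbb E_0f_i^2\le2\sigma,\qquad v_i^TAv_i\le6\sigma k,\qquad A\Sigma A\preceq2A. \tag{17}$$

Define

$$q=\frac1k\sum_{i\le k}f_i+\frac1{k^2}\sum_{i<j\le k}v_i^TAv_j.$$

Then $q$ is bounded and $\mathbb E_0q=0$. Since $A\succeq0$, we also have $q\ge-\frac13-3\sigma\ge-\frac12$.

For $0\le\theta\le\frac32$, give $(Z_1,\dots,Z_k)$ the density $1+\theta q\ge\frac14$, and set

$$X=Z_1+\dots+Z_k,\qquad Z=Z_{k+1},\qquad t=k+\theta.$$

We claim that

$$R_t(X,Z)\le C\sigma/k. \tag{18}$$

Below, all sums run over $1,\dots,k+1$. Let $q_{-i}$ be $q$ evaluated on the sample without $Z_i$. By symmetry, $\mathbb E[(tZ-X)g(Y)]=\mathbb E_0[Wg(Y)]$ for bounded $g$, where

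$$W=\frac1{k+1}\sum_i\big((t+1)Z_i-Y\big)(1+\theta q_{-i}).$$

Since the density is at least $\frac14$, the Cauchy–Schwarz inequality gives $R_t\le4\,\mathbb E_0\|W\|^2$.

Write $q_{-i}=Q_1+Q_2-u_i/k$, with

$$Q_1=\frac1k\sum_if_i,\qquad Q_2=\frac1{k^2}\sum_{i<j}v_i^TAv_j,\qquad u_i=f_i+\frac1kv_i^TA\sum_{j\ne i}v_j.$$

Using $\kappa^{-1}I-\Sigma A=\frac\sigma nA$, we find $\frac1k\sum_iZ_iu_i=\frac Yk-B_1+B_2$, where

$$B_1=\frac\sigma{nk}A\sum_jv_j,\qquad B_2=\frac1{k^2}\sum_{i\ne j}(v_iv_i^T-\Sigma)Av_j.$$

With $\bar Y=Y/(k+1)$, this yields

$$W=\theta\left(-\frac{1+\theta}k\bar Y+\big((1+\theta)Q_1+(2+\theta)Q_2\big)\bar Y+\frac{t+1}{k+1}(B_1-B_2)\right). \tag{19}$$

Each term of (19) has second moment at most $C\sigma/k$, for the following reasons.

- For the first term, $\mathbb E_0\|\bar Y\|^2\le2$ and $1/k\le\sigma$.
- Given $Z_1$, the summands of $Q_1$ are orthogonal, and so are those of $Q_2$. By (17), $\mathbb E_0[Q_l^2|Z_1]\le C\sigma/k$ for $l=1,2$. Convexity and symmetry give $\mathbb E_0[\|\bar Y\|^2Q_l^2]\le\mathbb E_0[\|Z_1\|^2Q_l^2]\le C\sigma/k$.
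- Since $\mathrm{tr}(A\Sigma A)\le Cn^2/\sigma$, we have $\mathbb E_0\|B_1\|^2\le C\sigma/k$.
- Summands of $B_2$ with different unordered index pairs are orthogonal. Each has second moment at most $\mathbb E_0[\|v_1\|^2v_1^TA\Sigma Av_1]\le C\sigma k$, so $\mathbb E_0\|B_2\|^2\le C\sigma/k$.

This proves (18).

Now undo the translation, shifting $X$ by $t$ times the shift of $Z$ so that $R_t$ is preserved. The resulting input power $p(\theta)$ is continuous in $\theta$, and $p(0)=k$. By Lemma 1 and (18), $|p(\theta)-t|\le C\sqrt\sigma\le\frac12$, so $p(\frac32)\ge k+1$. Choose $\theta$ with $p(\theta)=\alpha$. Then

$$M(F,\alpha)\overset{a)}{\ge}\frac{\alpha+t^2-R_t}{(1+t)^2}\overset{b)}{\ge}\frac\alpha{1+\alpha}-\frac{C\sigma}{k^3},$$

where a) is (3); and b) uses (18) and the fact that $(\alpha+t^2)/(1+t)^2$ is smallest at $t=\alpha$. ∎

## V. Conclusion

Under a power constraint, the worst-case MMSE at high SNR depends very little on the shape of the noise. Over all dimensions the possible variation is exactly (5). For scalar noise it is exponentially small in the SNR, uniformly over all distributions of unit variance, and every least favorable prior makes the optimal estimator almost linear. Away from integer SNR, the dimension-free order $\alpha^{-3}$ persists exactly as long as $\alpha=O(n)$.

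Two questions remain open. First, for $n\ge2$ our bounds place the uniform decay exponent between the orders $\sqrt{\alpha/n}$ and $\alpha/n$, and we do not know whether $\Delta_n(\alpha)$ decays exponentially. Second, we have not optimized the constants in Theorem 3. Symmetric binary noise is extremal for $\alpha\le1$, and it would be interesting to know whether it also determines the scalar exponent as $\alpha\to\infty$.
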